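# Eigenvalue Calibration for Sample Covariance Matrices: The Krishnamoorthy–Gupta Conjecture and the Exact Optimality of PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Many covariance estimators keep the sample eigenvectors and recalibrate the sample eigenvalues. Much of their finite-sample theory is tied to Stein's loss and does not carry over to proper scores. For the Gaussian log score, Krishnamoorthy and Gupta conjectured in 1989 that an explicit rescaling of the eigenvalues is minimax. To our knowledge, this has been proved only in dimensions two and three. We prove it in every dimension, by treating sample eigenvalues as forecasts and deriving a sharp calibration inequality for them. We further show that the risk of the estimator increases strictly as temperature scaling spreads the true spectrum. The same analysis shows that the reliability diagram of Gaussian sample eigenvalues is always monotone. Consequently, principal component analysis is exactly minimax for every population spectrum, dimension and sample size.

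## 1 Introduction

An eigenvalue of a sample covariance matrix is a forecast of the variance that new data will show along the corresponding eigenvector. These forecasts are distorted, because the same data select the direction and measure its variance. Correcting them is the purpose of classical shrinkage estimators (Dey and Srinivasan, 1985) and of their high-dimensional successors (Ledoit and Péché, 2011; Ledoit and Wolf, 2020).

Exact guarantees are best developed for Stein's loss, where the true covariance $\Sigma$ enters through the natural parameter $\Sigma^{-1}$. A proper score involves $\Sigma$ itself, and here basic questions have stayed open. Krishnamoorthy and Gupta (1989) proposed a simple rescaling of the eigenvalues for the Gaussian log score and conjectured that it is minimax. Perron (1997) proved this in dimension two, and Sheena (2003) in dimension three. We know of no proof in any higher dimension. Nor do we know of a proof that larger sample eigenvalues belong, on average, to directions of larger true variance. Principal component analysis (PCA) relies on this property.

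We settle both questions with the calibration viewpoint that Gruber et al. (2026) developed for embeddings of language model outputs. As an example, take five observations in the plane, and divide the true variance along the first sample eigenvector by the predicted variance. The mean of this ratio is $5/6$ for a spherical population. Our results show that it rises strictly as the true eigenvalues separate. Its limit is $5/3$, the value for a direction chosen in advance. The conjecture follows once this comparison is extended to every leading block of eigenvalues.

The paper makes three **contributions**:

- We prove a sharp, dimension-free calibration inequality for the leading sample eigenvalues, and its monotonicity under temperature scaling, in Section 3.
- We prove the Krishnamoorthy–Gupta conjecture in all dimensions, with strict domination and a monotone risk function, in Section 4.
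- We show that the reliability diagram is monotone, that sorting estimated eigenvalues never hurts, and that PCA is exactly minimax, in Section 5.

## 2 Background

Let $X\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ rows, where $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_p>0$. Write
$$S=X^\top X=H\operatorname{diag}(l)H^\top,\qquad H=(h_1,\dots,h_p),\qquad l_1\ge\dots\ge l_p,$$
with the signs of the $h_i$ chosen at random. We call a vector or a diagonal matrix **ordered** if its entries are nonincreasing.

**Matrix calibration.** Gruber et al. (2026) call a matrix forecast $M$ of a random vector $Y$ matrix calibrated if $\mathbb E[YY^\top\mid M]=M$. We borrow two of their ideas. The first is that the top eigenvalue is a maximum over directions, so averaging produces a one-sided calibration inequality. The second is matrix temperature scaling, $M\mapsto M^\alpha/\operatorname{tr}M^\alpha$, which changes the spread of the spectrum and fixes the eigenvectors. We drop their unit-trace normalisation, and we apply the temperature to the true covariance.

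**Proper scores.** The excess risk of a differentiable proper matrix score is a Bregman matrix divergence,
$$\operatorname{Div}_\Phi(\Sigma,\hat\Sigma)=\Phi(\Sigma)-\Phi(\hat\Sigma)-\operatorname{tr}[\nabla\Phi(\hat\Sigma)(\Sigma-\hat\Sigma)].$$
We call it **spectral** if $\Phi$ is a symmetric, differentiable, strictly convex function $\varphi$ of the eigenvalues. Examples are the squared Frobenius error, the quantum relative entropy, and
$$L(\Sigma,\hat\Sigma)=\operatorname{tr}(\hat\Sigma^{-1}\Sigma)-\log\det(\hat\Sigma^{-1}\Sigma)-p.\tag{1}$$
The last is twice the excess log score of the forecast $N(0,\hat\Sigma)$. It is also known as the entropy loss for the precision matrix. Stein's loss for the covariance matrix is (1) with the arguments exchanged.

**The conjecture.** Let $n\ge p+2$, let $S=TT^\top$ be the Cholesky factorisation, and put
$$c_i=\frac{(n-i)(n-i-1)}{n-1}.$$
Following James and Stein (1961), Krishnamoorthy and Gupta (1989) showed that $T\operatorname{diag}(1/c_i)T^\top$ is minimax under (1), with constant risk $R^*$. This estimator depends on the choice and order of the coordinates. They conjectured that its coordinate-free counterpart
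$$\hat\Sigma_{\rm KG}=H\operatorname{diag}(l_i/c_i)H^\top\tag{2}$$
is also minimax. The analogue for Stein's loss is due to Stein and to Dey and Srinivasan (1985). The analogue for arbitrary invariant convex losses is false (Perron, 1997).

**Wishart eigenvectors.** For $b,x\in\mathbb R^p$, let $\mu_{b,x}$ be the probability measure on the orthogonal group whose Haar density at $U$ is proportional to
$$\exp\operatorname{tr}[\operatorname{diag}(b)\,U\operatorname{diag}(x)U^\top].$$
For $n\ge p$, the joint density of $(l,H)$ is a constant multiple of
$$(\det\Sigma)^{-n/2}\prod_i l_i^{(n-p-1)/2}\prod_{i<j}(l_i-l_j)\;e^{-\operatorname{tr}(\Sigma^{-1}H\operatorname{diag}(l)H^\top)/2}.\tag{3}$$
Thus, if $\Sigma=\operatorname{diag}(\sigma)$, the law of $H$ given $l$ is $\mu_{b,l}$ with the ordered vector $b_i=-1/(2\sigma_i)$. Also, a standard $k\times k$ Wishart matrix $W$ with $n\ge k+2$ degrees of freedom satisfies
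$$\mathbb E\operatorname{tr}W^{-1}=\kappa_k:=\frac{k}{n-k-1}.\tag{4}$$
Both facts are in Muirhead (1982, Chapter 3).

## 3 Calibration of Sample Eigenvalues

We begin by placing covariance estimation in the calibration framework.

> **Sample covariances as matrix predictors.** Let $n\ge p$. Rotate $\Sigma$ uniformly at random, and then draw the sample and a new observation $Y$. Then $\mathbb E[YY^\top\mid S]=H\operatorname{diag}(\tau)H^\top$, with $\tau$ as defined below (see Equation (12)). Matrix calibration therefore keeps the sample eigenvectors and replaces the eigenvalues by $\tau$.

**Definition 1 (Calibrated Eigenvalues and Calibration Ratio).** The *realised variances* are $t_i=h_i^\top\Sigma h_i$. For $n\ge p$, the *calibrated eigenvalues* are $\tau_i=\mathbb E[t_i\mid l]$. The *calibration ratio* of the top $k$ eigenvalues is
$$K_k(\Sigma)=\mathbb E\sum_{i\le k}\frac{t_i}{l_i}.$$

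If the data were first projected onto $k$ directions fixed in advance, this ratio would equal $\kappa_k$ by (4). Letting the data choose the directions can only lower it.

**Theorem 1 (Sample Calibration Inequality).** For all $n$, $p$, $\Sigma$ and $1\le k\le\min(p,n-2)$,
$$K_k(\Sigma)\le\frac{k}{n-k-1},$$
with equality if $k=p$.

Appendix A.1 has the proof. It applies the maximum-over-directions argument of Gruber et al. (2026) to $\sum_{i\le k}\log l_i$. The accompanying second-derivative computation is of the kind used in the Stein–Haff identity (Haff, 1979).

The theorem allows $p>n$. It also has a direct meaning for regression on the top $k$ principal components. With independent noise of variance $v$, the noise contributes $vK_k(\Sigma)$ to the prediction risk. This contribution is therefore at most $vk/(n-k-1)$, without any condition on eigenvalue gaps or decay.

To see how $K_k$ depends on $\Sigma$, we need two inequalities for eigenvectors. They are our main technical result.

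**Lemma 1 (Eigenvector Alignment).** Let $b,x,f,g\in\mathbb R^p$ be ordered and let $U\sim\mu_{b,x}$. Put $F=U^\top\operatorname{diag}(f)U$ and $G=U^\top\operatorname{diag}(g)U$. Then

1. $\mathbb EF_{11}\ge\dots\ge\mathbb EF_{pp}$;
2. $\mathbb E[F_{ij}G_{ij}]\ge0$ for all $i\ne j$.

If $b$ and $f$ are strictly decreasing, the inequalities in part 1 are strict for almost every ordered $x$.

For $f=b$, part 1 follows by exchanging two columns of $U$, as in Sheena and Takemura (1992). That case concerns $h_i^\top\Sigma^{-1}h_i$, and the exchange does not control $h_i^\top\Sigma h_i$. In Appendix A.2 we instead realise $\mu_{b,x}$ through a matrix Brownian motion and show that the inequalities persist in time.

We call $\Sigma'$ **colder** than $\Sigma$ if $\sigma'_i/\sigma'_{i+1}\ge\sigma_i/\sigma_{i+1}$ for all $i<p$. Lowering the temperature $1/\alpha$ makes $\Sigma^\alpha$ colder.

**Theorem 2 (Monotonicity in Temperature).** Let $n\ge p+2$ and $1\le k<p$.

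1. If $\Sigma'$ is colder than $\Sigma$, then $K_k(\Sigma)\le K_k(\Sigma')$.
2. If $\Sigma$ is not a multiple of $I$, then $\alpha\mapsto K_k(\Sigma^\alpha)$ is strictly increasing on $[0,\infty)$.
3. If $\Sigma$ has distinct eigenvalues, then $K_k(\Sigma^\alpha)\to\kappa_k$ as $\alpha\to\infty$.

In particular, $K_k(I)\le K_k(\Sigma)<\kappa_k$ for every $\Sigma$.

We prove this in Appendix A.3. Part 3 concerns the regime of infinitely dispersed eigenvalues studied by Takemura and Sheena (2005), and shows that Theorem 1 is sharp. Parts 1 and 2 compare every finite spectrum with that limit.

## 4 Minimax Recalibration

The risk of (2) is an affine function of the calibration ratios with positive coefficients. Section 3 therefore settles the conjecture.

**Theorem 3 (Krishnamoorthy–Gupta Conjecture).** Let $p\ge2$ and $n\ge p+2$. For every $\Sigma$,
$$\mathbb E\,L(\Sigma,\hat\Sigma_{\rm KG})=\underbrace{R^*}_{\text{minimax risk}}-\frac{2}{n-1}\sum_{k=1}^{p-1}(n-k-1)\underbrace{\big(\kappa_k-K_k(\Sigma)\big)}_{\text{calibration gap}}<R^*.$$
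Hence $\hat\Sigma_{\rm KG}$ is minimax, and it improves on the Cholesky estimator at every $\Sigma$. Its risk does not decrease when $\Sigma$ becomes colder, and it is smallest exactly at the multiples of $I$.

The computation is in Appendix A.4. Minimaxity needs only Theorem 1. Theorem 2 gives a second, independent proof, and supplies the strictness and the shape of the risk function.

## 5 Reliability Diagrams and Principal Subspaces

For a given sample spectrum, the reliability diagram plots $\tau_i$ against $l_i/n$. Shrinkage formulas, including (2), can reverse the order of neighbouring eigenvalues. The calibrated eigenvalues never do.

**Theorem 4 (Monotone Reliability).** Let $n\ge p$.

1. Almost surely $\tau_1\ge\dots\ge\tau_p$. The inequalities are strict if $\Sigma$ has distinct eigenvalues.
2. Let $\hat\Sigma=H\operatorname{diag}(d(l))H^\top$ be positive definite, and let $\hat\Sigma^\downarrow$ result from sorting $d(l)$ in decreasing order. For every $\Sigma$ and every spectral divergence,
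$$\mathbb E\operatorname{Div}_\Phi(\Sigma,\hat\Sigma^\downarrow)\le\mathbb E\operatorname{Div}_\Phi(\Sigma,\hat\Sigma).$$
The inequality is strict if the right side is finite, $\Sigma$ has distinct eigenvalues, and $d(l)$ is unordered with positive probability.

See Appendix A.5 for the proof. Sheena and Takemura (1992) obtained the corresponding improvement under Stein's loss. Theorem 4 covers all spectral divergences at once, including the Frobenius error. It also shows that sorting the eigenvalues of (2) yields a still better minimax estimator.

Monotonicity also determines the best estimator of a principal subspace. For a nondecreasing function $f$ and an orthogonal projection $P$ of rank $k$, define
$$L_f(\Sigma,P)=\sum_{i\le k}f(\sigma_i)-\operatorname{tr}[Pf(\Sigma)].$$
For $f(s)=s$, this is the excess reconstruction error. If $\sigma_k>\sigma_{k+1}$ and $f(s)=2\cdot\mathbf 1\{s\ge\sigma_k\}$, it is the squared Frobenius distance to the true principal projection. PCA returns $\hat P_k=\sum_{i\le k}h_ih_i^\top$.

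**Theorem 5 (Exact Optimality of PCA).** Let $n$ and $p$ be arbitrary, and let $1\le k\le\min(n,p)$. Fix a spectrum $\sigma$ and a nondecreasing $f$, and write $\Sigma_O=O\operatorname{diag}(\sigma)O^\top$ for orthogonal $O$. Every estimator $\tilde P$ with values in the rank-$k$ orthogonal projections satisfies
$$\sup_O\mathbb E_{\Sigma_O}L_f(\Sigma_O,\tilde P)\ge\int\mathbb E_{\Sigma_O}L_f(\Sigma_O,\tilde P)\,dO\ge\sup_O\mathbb E_{\Sigma_O}L_f(\Sigma_O,\hat P_k),$$
where $dO$ is the Haar probability measure. Thus PCA is exactly minimax over every rotation-invariant family of positive definite covariance matrices.

Appendix A.6 contains the proof. Earlier work gives minimax rates for spiked or gapped classes (Cai et al., 2013; Vu and Lei, 2013). For general spectra there are upper bounds for PCA (Reiß and Wahl, 2020) and lower bounds for the Haar average above (Wahl, 2022), which match up to constants under conditions on the spectrum. Theorem 5 needs no such conditions and loses no constant.

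## 6 Conclusion

Reading sample eigenvalues as forecasts led to a sharp calibration inequality and to monotonicity under temperature scaling. These results prove the Krishnamoorthy–Gupta conjecture for the entropy loss in every dimension. The underlying alignment lemma also shows that calibration preserves the order of the eigenvalues and that PCA is exactly minimax. All results assume Gaussian data. We do not settle the analogues of the conjecture for invariant quadratic losses, whose risks are not affine in the calibration ratios.

## Appendix A: Deferred Proofs

### A.1 Proof of Theorem 1

*Claim: $K_k(\Sigma)\le\kappa_k$, with equality for $k=p$.*

For an $n\times k$ matrix $Y$, let $\psi(Y)=\log\det(Y^\top Y)$. By eigenvalue interlacing,
$$\Psi(X):=\sum_{i\le k}\log l_i=\max_V\psi(XV),$$
where $V$ ranges over the $p\times k$ matrices with orthonormal columns. The variable $\Psi(X)$ is integrable, since it lies between $\psi(XV_0)$ for a fixed $V_0$ and $k\log\operatorname{tr}S$.

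Let $X'$ be an independent copy of $X$. Take $V=(h_1,\dots,h_k)$, computed from $X$, and set $Y_s=(X+\sqrt s\,X')V$. The matrix $X+\sqrt\varepsilon X'$ has the law of $\sqrt{1+\varepsilon}\,X$. Keeping the old directions can only lower the maximum, so
$$k\log(1+\varepsilon)=\mathbb E\Psi(X+\sqrt\varepsilon X')-\mathbb E\Psi(X)\ge\mathbb E\psi(Y_\varepsilon)-\mathbb E\psi(Y_0).\tag{5}$$

Given $X$, the rows of $\Delta=X'V$ are independent $N(0,\Gamma)$ vectors, where $\Gamma=V^\top\Sigma V$. For $\eta>0$, put
$$\psi_\eta(Y)=\log\det(Y^\top Y+\eta I),\qquad Q=(Y^\top Y+\eta I)^{-1}.$$
The function $\psi_\eta$ is smooth with bounded first and second derivatives, and
$$\tfrac12D^2\psi_\eta(Y)[\Delta,\Delta]=\operatorname{tr}(Q\Delta^\top\Delta)-\operatorname{tr}(QY^\top\Delta Q\Delta^\top Y)-\operatorname{tr}(QY^\top\Delta QY^\top\Delta).$$
For fixed $Y$, the mean of this expression over $\Delta$ is
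$$n\operatorname{tr}(Q\Gamma)-\operatorname{tr}(Q\Gamma)\operatorname{tr}(QY^\top Y)-\operatorname{tr}(QY^\top YQ\Gamma)\ge(n-k-1)\operatorname{tr}(Q\Gamma).$$
Here we used $\operatorname{tr}(QY^\top Y)\le k$ and $QY^\top YQ\preceq Q$.

Apply the heat equation conditionally on $X$. Since $Q$ decreases in $\eta$, we obtain for $0<\eta\le\eta_0$
$$\mathbb E\psi_\eta(Y_\varepsilon)-\mathbb E\psi_\eta(Y_0)\ge(n-k-1)\int_0^\varepsilon\mathbb E\operatorname{tr}\big[\Gamma(Y_s^\top Y_s+\eta_0I)^{-1}\big]\,ds.$$
Let $\eta\downarrow0$ by monotone convergence, and combine the result with (5). The integrand is bounded and continuous in $s$, and $Y_0^\top Y_0=\operatorname{diag}(l_1,\dots,l_k)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$k\ge(n-k-1)\,\mathbb E\sum_{i\le k}\frac{t_i}{l_i+\eta_0}.$$
Letting $\eta_0\downarrow0$ proves the inequality. For $k=p$, we have $K_p=\mathbb E\operatorname{tr}(\Sigma S^{-1})=\kappa_p$ by (4). ∎

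### A.2 Proof of Lemma 1

*Claim: under $\mu_{b,x}$, the means $\mathbb EF_{ii}$ are ordered and $\mathbb E[F_{ij}G_{ij}]\ge0$.*

The evolution equations below are instances of known eigenvector moment flows (Bourgade and Yau, 2017; Bourgade et al., 2020; Benigni, 2021). Step 3 follows the comparison of exclusion and inclusion processes with independent walkers (Liggett, 1985; Giardinà et al., 2010). What we add is that the first-moment flow preserves order, and that this fixes the sign in that comparison.

We use the following **positivity principle**. Suppose $y'=A(t)y+w(t)$ on a compact interval, where $A$ and $w$ are continuous, $A$ has nonnegative off-diagonal entries, and $w\ge0$. If $y(0)\ge0$, then $y(t)\ge0$, and coordinates that start positive stay positive. To see this, multiply $y$ by $e^{Ct}$ with $C$ large, which makes every coefficient nonnegative.

**Step 1: a dynamic representation.** The expectations in the lemma are continuous in $(b,x)$. It therefore suffices to treat strictly decreasing $b$ and almost every ordered $x$.

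Let $N_t$ be a symmetric matrix Brownian motion started at $\operatorname{diag}(b)$, with off-diagonal variance $t$ and diagonal variance $2t$. Write $N_t=U_t\operatorname{diag}(\lambda(t))U_t^\top$, with $\lambda(t)$ ordered and $U_0=I$. The density of $N_{1/2}$ is proportional to $\exp(-\operatorname{tr}(N-\operatorname{diag}b)^2/2)$. Hence $\lambda(1/2)$ has a positive density on the strictly decreasing vectors. Given $\lambda(1/2)=x$, the matrix $U_{1/2}$ has law $\mu_{b,x}$ up to column signs, which affect neither $F_{ii}$ nor $F_{ij}G_{ij}$.

We use the standard description of this process (Anderson et al., 2010, Section 4.3; Bourgade and Yau, 2017, Section 2). Almost surely the eigenvalues never collide. Given their whole path, $U_t$ is a diffusion with generator
$$\tfrac12\sum_{i<j}r_{ij}(t)R_{ij}^2,\qquad r_{ij}=(\lambda_i-\lambda_j)^{-2}.$$
Here $R_{ij}$ differentiates along the rotation of columns $i$ and $j$, so that $R_{ij}u_i=u_j$ and $R_{ij}u_j=-u_i$.

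From now on we condition on the eigenvalue path, and define $F$ and $G$ from $U_t$. The rates $r_{ij}$ are then continuous on $[0,1/2]$. We prove the inequalities under this conditioning. Averaging over paths with endpoint $x$ then gives the lemma.

For $R=R_{ij}$ and $q\notin\{i,j\}$,
$$RF_{ii}=2F_{ij}=-RF_{jj},\quad RF_{ij}=F_{jj}-F_{ii},\quad RF_{iq}=F_{jq},\quad RF_{jq}=-F_{iq}.\tag{6}$$
Entries with neither index in $\{i,j\}$ are unaffected. The same rules hold for $G$.

**Step 2: first moments.** Let $\bar f_i(t)=\mathbb EF_{ii}$, so that $\bar f(0)=f$. By (6),
$$\bar f_i'=\sum_{j\ne i}r_{ij}(\bar f_j-\bar f_i).\tag{7}$$
The gaps $\delta_i=\bar f_i-\bar f_{i+1}$ therefore satisfy
$$\begin{aligned}\delta_i'={}&-\Big(2r_{i,i+1}+\sum_{j<i}r_{i+1,j}+\sum_{j>i+1}r_{ij}\Big)\delta_i\\&+\sum_{j<i}(r_{ij}-r_{i+1,j})(\delta_j+\dots+\delta_{i-1})\\&+\sum_{j>i+1}(r_{i+1,j}-r_{ij})(\delta_{i+1}+\dots+\delta_{j-1}).\end{aligned}$$
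For $j<i$, the eigenvalue $\lambda_j$ is closer to $\lambda_i$ than to $\lambda_{i+1}$, so $r_{ij}>r_{i+1,j}$. For $j>i+1$, the reverse holds. The positivity principle now gives $\delta\ge0$, and $\delta>0$ if $f$ is strictly decreasing. This proves part 1 and its strict form. In the same way, the vector $\bar g_i(t)=\mathbb EG_{ii}$ stays ordered.

**Step 3: second moments.** Define the symmetric arrays
$$a_{ij}=\tfrac12\mathbb E[F_{ii}G_{jj}+F_{jj}G_{ii}],\qquad \pi_{ij}=\tfrac12(\bar f_i\bar g_j+\bar f_j\bar g_i),$$
and put $m_{ij}=\mathbb E[F_{ij}G_{ij}]$ for $i\ne j$. For a symmetric array $y$ and $i\ne j$, write
$$(\mathcal Ey)_{ij}=\sum_{q\notin\{i,j\}}\big[r_{iq}(y_{qj}-y_{ij})+r_{jq}(y_{iq}-y_{ij})\big],\qquad D_{ij}y=y_{ii}+y_{jj}-2y_{ij}.$$
The operator $\mathcal E$ involves only off-diagonal entries. The product rule and (6) give, for $i\ne j$,
$$\begin{aligned}a_{ij}'&=(\mathcal Ea)_{ij}+r_{ij}(D_{ij}a-4m_{ij}),\\ m_{ij}'&=(\mathcal Em)_{ij}+r_{ij}(D_{ij}a-4m_{ij}),\\ a_{ii}'&=2\sum_{q\ne i}r_{iq}(a_{iq}+2m_{iq}-a_{ii}).\end{aligned}$$
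Equation (7) gives
$$\pi_{ij}'=(\mathcal E\pi)_{ij}+r_{ij}D_{ij}\pi,\qquad\pi_{ii}'=2\sum_{q\ne i}r_{iq}(\pi_{iq}-\pi_{ii}).$$
By Step 2,
$$D_{ij}\pi=(\bar f_i-\bar f_j)(\bar g_i-\bar g_j)\ge0.\tag{8}$$

Now set $y_{ii}=a_{ii}-\pi_{ii}$ and, for $i\ne j$,
$$y_{ij}=a_{ij}+2m_{ij}-\pi_{ij},\qquad z_{ij}=\pi_{ij}-a_{ij}+m_{ij}.$$
Both arrays vanish at time zero, when $F$ and $G$ are deterministic and diagonal. Since $D_{ij}y=D_{ij}a-4m_{ij}-D_{ij}\pi$, they satisfy
$$\begin{aligned}y_{ij}'&=(\mathcal Ey)_{ij}+3r_{ij}D_{ij}y+2r_{ij}D_{ij}\pi,\\ y_{ii}'&=2\sum_{q\ne i}r_{iq}(y_{iq}-y_{ii}),\\ z_{ij}'&=(\mathcal Ez)_{ij}+r_{ij}D_{ij}\pi.\end{aligned}$$
Viewed as linear systems indexed by unordered pairs, these have nonnegative off-diagonal coefficients. Their source terms are nonnegative by (8). Hence $y,z\ge0$, and $3m_{ij}=y_{ij}+z_{ij}\ge0$. ∎

### A.3 Proof of Theorem 2

*Claim: $K_k$ increases as $\Sigma$ becomes colder, with limit $\kappa_k$.*

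The value $K_k(\Sigma)$ depends only on the spectrum, so we take all covariance matrices diagonal and ordered. Write $S=\Sigma^{1/2}W\Sigma^{1/2}$ with $W$ standard Wishart. The matrix $M=W^{1/2}\Sigma W^{1/2}$ has eigenvalues $l_i$ and orthonormal eigenvectors $v_i=W^{1/2}\Sigma^{1/2}h_i/\sqrt{l_i}$. With $P=\sum_{i\le k}v_iv_i^\top$, we have
$$v_i^\top W^{-1}v_j=\frac{h_i^\top\Sigma h_j}{\sqrt{l_il_j}},\qquad K_k(\Sigma)=\mathbb E\operatorname{tr}(PW^{-1}).\tag{9}$$

**Part 1.** The matrix $\Pi=\log\Sigma'-\log\Sigma$ is ordered. So is $\Sigma_\theta=\Sigma e^{\theta\Pi}$ for $\theta\in[0,1]$. Keep $W$ fixed and let all other quantities depend on $\theta$.

The density (3) contains the factor $l_k-l_{k+1}$, so $\mathbb E(l_k-l_{k+1})^{-1}$ is bounded on $[0,1]$. Hence $\int_0^1(l_k-l_{k+1})^{-1}d\theta$ is almost surely finite. The gap is Lipschitz in $\theta$, so a zero would make this integral infinite. Almost surely, then, the gap never vanishes and $P$ is smooth in $\theta$, with
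$$\dot P=\sum_{i\le k<j}\frac{v_i^\top\dot Mv_j}{l_i-l_j}\,(v_iv_j^\top+v_jv_i^\top).$$
From $\dot M=W^{1/2}\Sigma_\theta\Pi W^{1/2}$, we get
$$v_i^\top\dot Mv_j=\frac{h_i^\top S\Pi Sh_j}{\sqrt{l_il_j}}=\sqrt{l_il_j}\;h_i^\top\Pi h_j.$$
Together with (9), this gives
$$K_k(\Sigma')-K_k(\Sigma)=2\int_0^1\sum_{i\le k<j}\mathbb E\left[\frac{\mathbb E\big[(h_i^\top\Pi h_j)(h_i^\top\Sigma_\theta h_j)\mid l\big]}{l_i-l_j}\right]d\theta.\tag{10}$$
Fubini's theorem applies because the numerators are bounded and the inverse gap is integrable. Each conditional expectation is nonnegative by (3) and part 2 of Lemma 1.

**Part 2.** Apply (10) to $\Sigma^\alpha$ and $\Sigma^{\alpha'}$ with $\alpha'>\alpha\ge0$. Then $\Pi=(\alpha'-\alpha)\log\Sigma$, and for $\theta>0$ the matrix $\Sigma_\theta$ is a positive power of $\Sigma$. These two matrices have the same ties, so $\Pi-\varepsilon\Sigma_\theta$ is ordered for small $\varepsilon>0$. By Lemma 1, the conditional expectation in (10) is at least
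$$\varepsilon\,\mathbb E[(h_i^\top\Sigma_\theta h_j)^2\mid l].$$
This is positive, because $\mu_{b,l}$ has full support and $\Sigma_\theta$ is not a multiple of $I$.

**Part 3.** Let $J$ consist of the first $k$ columns of $I$. Split $W^{1/2}\Sigma^\alpha W^{1/2}$ into the contributions of the first $k$ and the last $p-k$ diagonal entries of $\Sigma^\alpha$. The first has the same range as $W^{1/2}J$, and its nonzero eigenvalues are at least $\sigma_k^\alpha\lambda_{\min}(W)$. The second has norm at most $\sigma_{k+1}^\alpha\lambda_{\max}(W)$.

Since $(\sigma_{k+1}/\sigma_k)^\alpha\to0$, the Davis–Kahan theorem gives
$$P\to W^{1/2}J(J^\top WJ)^{-1}J^\top W^{1/2}.$$
Therefore $\operatorname{tr}(PW^{-1})\to\operatorname{tr}(J^\top WJ)^{-1}$. The convergence is dominated by the integrable variable $\operatorname{tr}W^{-1}$, and the limit has mean $\kappa_k$.

Finally, every $\Sigma$ is colder than $I$, and there is a $\Sigma'$ with distinct eigenvalues that is colder than $\Sigma$. The three parts give $K_k(I)\le K_k(\Sigma)\le K_k(\Sigma')<\kappa_k$. ∎

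### A.4 Proof of Theorem 3

*Claim: the risk of $\hat\Sigma_{\rm KG}$ is $R^*$ minus a positive combination of calibration gaps.*

The estimator (2) and the Cholesky estimator have the same determinant. Their risks therefore differ only through the trace term in (1). Set $c_{p+1}=0$. Summation by parts gives
$$\mathbb E\operatorname{tr}(\hat\Sigma_{\rm KG}^{-1}\Sigma)=\mathbb E\sum_ic_i\frac{t_i}{l_i}=\sum_{k=1}^p(c_k-c_{k+1})K_k(\Sigma).\tag{11}$$

For the Cholesky estimator, write $T=AT_0$, where $A$ is the Cholesky factor of $\Sigma$. Then $W=T_0T_0^\top$ is standard Wishart, and the trace term equals $\sum_ic_i\|\text{row}_i(T_0^{-1})\|^2$. Since $T_0$ is lower triangular, the first $k$ squared row norms sum to $\operatorname{tr}(J^\top WJ)^{-1}$, which has mean $\kappa_k$. The expected trace term is thus (11) with $\kappa_k$ in place of $K_k(\Sigma)$.

The terms with $k=p$ agree by Theorem 1. For $k<p$,
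$$c_k-c_{k+1}=\frac{2(n-k-1)}{n-1}>0.$$
Subtracting gives the stated identity. Theorem 1 bounds the risk by $R^*$, and Theorem 2 gives the remaining assertions. ∎

### A.5 Proof of Theorem 4

*Claim: $\tau$ is ordered, and sorting does not increase any spectral risk.*

Part 1 follows from (3) and part 1 of Lemma 1 with $f=\sigma$.

For part 2, write $d=d(l)$. The gradient of a spectral function is $\nabla\Phi(\hat\Sigma)=H\operatorname{diag}(\nabla\varphi(d))H^\top$ (Lewis, 1996). Hence
$$\mathbb E[\operatorname{Div}_\Phi(\Sigma,\hat\Sigma)\mid l]=\Phi(\Sigma)-\varphi(d)+\langle\nabla\varphi(d),d\rangle-\langle\nabla\varphi(d),\tau\rangle.$$
Permuting $d$ permutes $\nabla\varphi(d)$ in the same way, so only the last term changes.

Apply the strict monotonicity of $\nabla\varphi$ to $d$ and to $d$ with entries $i$ and $j$ exchanged. This gives
$$(\partial_i\varphi(d)-\partial_j\varphi(d))(d_i-d_j)>0\quad\text{whenever }d_i\ne d_j.$$
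Sorting $d$ therefore also sorts $\nabla\varphi(d)$. Since $\tau$ is ordered, the rearrangement inequality shows that sorting does not decrease $\langle\nabla\varphi(d),\tau\rangle$. The increase is strict if $\tau$ is strictly decreasing and $d$ is unordered. Taking expectations completes the proof. ∎

### A.6 Proof of Theorem 5

*Claim: PCA minimises the average and the maximal risk over the rotations of any fixed spectrum.*

Give $O$ the Haar prior. Its posterior density is proportional to
$$\exp\big(-\tfrac12\operatorname{tr}[O\operatorname{diag}(\sigma)^{-1}O^\top S]\big).$$
Fix an eigenbasis $H$ of $S$, completing it arbitrarily if $S$ is singular. Given the data, $U=O^\top H$ has law $\mu_{b,l}$ with $b_i=-1/(2\sigma_i)$. This law is invariant under sign changes of the columns, so the mean of $U^\top\operatorname{diag}(f(\sigma))U$ is diagonal. Thus
$$\mathbb E[f(\Sigma_O)\mid X]=H\operatorname{diag}(w)H^\top,\qquad w_i=\int\big(U^\top\operatorname{diag}(f(\sigma))U\big)_{ii}\,d\mu_{b,l}(U).\tag{12}$$

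The vector $w$ is ordered by part 1 of Lemma 1, which allows ties in $b$ and $l$. By Ky Fan's maximum principle, every rank-$k$ orthogonal projection $P$ satisfies
$$\operatorname{tr}[PH\operatorname{diag}(w)H^\top]\le w_1+\dots+w_k,$$
with equality at $P=\hat P_k$. So PCA minimises the posterior expected loss, and hence the Haar-averaged risk.

Since $k\le\min(n,p)$, the projection $\hat P_k$ is almost surely unique and is rotation equivariant. Its risk therefore does not depend on $O$, and its average risk equals its maximal risk. This proves the displayed inequalities. Taking the supremum over the spectra in a rotation-invariant family gives the last assertion. ∎
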